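# Limit Laws for Random Lagrangians with Random Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which probability laws are epi/hypo-limits of averages of iid convex-concave lagrangians. We give a complete answer when the lagrangians are locally integrably bounded on their random domains and the limiting primal and dual feasible sets are compact. If one of these two sets has an interior point, the limit is deterministic. If neither has, then every law carried by a uniformly bounded family of lagrangians on these sets occurs, even with bounded data. Without any integrability assumption, a limit whose domain has an interior point is a deterministic lagrangian plus a biaffine function with a strictly 1-stable law. By duality, coercivity cannot be removed from the ergodic theorem for epi/hypo-averages, even for uniformly Lipschitz lagrangians. We apply these results to sampled saddle points in stochastic programming.

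AMS Subject Classification: 90C15, 90C47, 60F05
Keywords: lagrangian, saddle point, epi/hypo-convergence, ergodic theorem, stable law, random constraints.

## 1 Introduction

A convex stochastic program with objective $f_0$, constraint functions $g$ and penalty $\theta$ leads to the lagrangian
$$L(\xi,x,y)=f_0(\xi,x)+\langle g(\xi,x),y\rangle-\theta^*(y).$$
More generally, let $L(\xi,\cdot,\cdot)$ be convex-concave on a product $A(\xi)\times B(\xi)$ of relatively open convex sets, so that an outcome $\xi$ may constrain both variables. A sample $\xi^1,\dots,\xi^\nu$ produces
$$L^\nu(x,y)=\frac1\nu\sum_{k=1}^\nu L(\xi^k,x,y),\qquad x\in\bigcap_{k\le\nu}A(\xi^k),\quad y\in\bigcap_{k\le\nu}B(\xi^k).$$
We always assume that these two intersections are nonempty. Under ergodic sampling their closures decrease to deterministic sets $C$ and $D$.

For minimization problems, an integrable minorant is enough to make sample averages epi-converge to a deterministic limit. Korf and Wets [7] proved this for ergodic sampling, with no coercivity and no constraint qualification; see [2] for an early law of large numbers of this kind. For lagrangians, Abdulfattah [1] proved a law of large numbers, and Bagh and Casey [5] an ergodic theorem. The latter assume integrability and a coercivity condition $(\hat H)$ on both $L$ and its dual. Strong laws for random monotone operators, again under integrability conditions, are due to Salim [13] and Pischke [10]. All of these limits are deterministic.

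We ask what the averages can do when such conditions are dropped. A small example shows that there is something to ask. Let $\xi=(\alpha,\beta)$ be uniform on the unit square, and let
$$L(\xi,u,v)=\frac{v}{u+v},\qquad 0<u<\alpha,\quad 0<v<\beta. \tag{1}$$
The saddle value of $L^\nu$ is $\beta^\nu/(\alpha^\nu+\beta^\nu)$, where $\alpha^\nu$ and $\beta^\nu$ are the sample minima. For iid sampling, $\nu\alpha^\nu$ and $\nu\beta^\nu$ converge in law to independent standard exponentials. So although $0\le L\le1$, the value converges in law to the uniform distribution on $[0,1]$.

Our results are the following.

1. Suppose $L$ is locally integrably bounded on its domain and $C,D$ are nonempty. Then all cluster points of $L^\nu$ lie between a lower and an upper expectation of $L$. These agree if $C$ or $D$ has an interior point (Theorem 4.1).
2. If $C$ and $D$ are compact with empty interiors, nothing more is true. Any two ordered bounded lagrangians on these sets can be the two expectations, and any law between them can be the limit law of the whole sequence under iid sampling. For a given pair, one bounded function serves for all laws, and only the distribution of one scalar bound changes (Theorem 5.3, our main result).
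3. With no integrability assumption, the iid limit laws whose domains have interior points are exactly the laws of $K+Z$, with $K$ deterministic and $Z$ biaffine and strictly 1-stable (Theorem 5.1).
4. The epi/hypo-averages of finite, uniformly Lipschitz iid lagrangians show the same universality (Theorem 5.6).

It is classical that a closed saddle function can be ambiguous at a corner of its domain [11, §34]. Tsuchiya, Lourenço, Muramatsu and Okuno [14] showed that simultaneous primal and dual regularization of a singular semidefinite program gives limiting values in the duality gap, depending on the ratio of the two parameters. That is the closest deterministic relative of (1) known to us. We know of no earlier description of the limit laws.

Section 2 collects the tools from epi/hypo-analysis, and Section 3 fixes the probabilistic setting. Section 4 treats almost sure behavior under ergodic sampling. Section 5 contains the limit laws, and Section 6 returns to stochastic programming.

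## 2 Tools from Epi/Hypo-Analysis

Let $n,m\ge1$. A *lagrangian* is a finite convex-concave function $K$ on a product $\operatorname{dom}K=A\times B$ of nonempty relatively open convex sets $A\subset\mathbb R^n$ and $B\subset\mathbb R^m$. It is *solid* if $A\times B$ is open.

We use the following facts from [11, §34]. Every lagrangian is the kernel of exactly one equivalence class of closed proper saddle functions. These classes correspond one-to-one to the proper lsc convex functions $F$ on $\mathbb R^n\times\mathbb R^m$, and $F$ is called the convex parent of $K$. The least and greatest members of the class are
$$K_-(x,y)=\sup_p\{\langle p,x\rangle-F^*(p,y)\},\qquad K_+(x,y)=\inf_q\{F(x,q)-\langle q,y\rangle\}.$$
The sets $A$ and $B$ are the relative interiors of the projections of $\operatorname{dom}F$ on $x$ and of $\operatorname{dom}F^*$ on $y$. The functions $K_-$ and $K_+$ agree whenever $x\in A$ or $y\in B$, and they equal $K$ on $A\times B$. Moreover,
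$$F(x,q)=\sup_y\{K_\pm(x,y)+\langle q,y\rangle\},\qquad F^*(p,y)=\sup_x\{\langle p,x\rangle-K_\pm(x,y)\}. \tag{2}$$

Suppose $K$ is bounded on bounded subsets of its domain. Fix $(a,b)\in A\times B$, and put $x_\varepsilon=(1-\varepsilon)x+\varepsilon a$ and $y_\delta=(1-\delta)y+\delta b$. Now $K_-$ is the lower closure of $K_+$ in $x$, and $K_+$ is the upper closure of $K_-$ in $y$. Hence [11, Theorem 7.5] gives, on $\operatorname{cl}A\times\operatorname{cl}B$,
$$K_-(x,y)=\lim_{\varepsilon\downarrow0}\lim_{\delta\downarrow0}K(x_\varepsilon,y_\delta),\qquad K_+(x,y)=\lim_{\delta\downarrow0}\lim_{\varepsilon\downarrow0}K(x_\varepsilon,y_\delta). \tag{3}$$
Also $K_-(x,y)=+\infty$ if $x\notin\operatorname{cl}A$ and $y\in\operatorname{cl}B$, while $K_+(x,y)=-\infty$ if $x\in\operatorname{cl}A$ and $y\notin\operatorname{cl}B$.

We write $K^\nu\to K$ if the convex parents epi-converge. This is epi/hypo-convergence of the classes, and it implies that cluster points of saddle points of $K^\nu$ are saddle points of $K$ [3, 4]. With this topology the lagrangians form a Polish space $\mathcal L$. Every sequence of functions has an epi-convergent subsequence, and conjugation is continuous on the proper lsc convex functions [12, 7.6 and 11.34].

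Adding a biaffine function to $K$ changes $F$ by an invertible affine substitution and an affine summand. This addition is therefore jointly continuous.

**Lemma 2.1.** *Suppose that, for some $(x_0,y_0)$ and $r,c>0$ and for all $\nu$,*
$$|K^\nu_\pm(x_0,y_0)|\le c,\qquad K^\nu_-(x,y_0)\ge-c\ \text{ if }|x-x_0|\le r,\qquad K^\nu_+(x_0,y)\le c\ \text{ if }|y-y_0|\le r.$$
*Then $(K^\nu)$ is relatively compact in $\mathcal L$, and $(x_0,y_0)\in\operatorname{cl}\operatorname{dom}K$ for every cluster point $K$.*

**Proof.** By convexity and (2), there is a constant $c'$ such that
$$F^\nu(x,q)\ge\langle q,y_0\rangle-c'(1+|x|),\qquad F^{\nu*}(p,y)\ge\langle p,x_0\rangle-c'(1+|y|).$$
Fenchel duality gives $\min(F^\nu+\frac12|\cdot|^2)=-\min(F^{\nu*}+\frac12|\cdot|^2)$. So the minima on the left are bounded above and are attained in a bounded set. Hence every epi-limit of a subsequence is proper.

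The two inequalities pass to such a limit. They give $K_+(\cdot,y_0)>-\infty$ on $A$ and $K_-(x_0,\cdot)<+\infty$ on $B$. Thus $y_0\in\operatorname{cl}B$ and $x_0\in\operatorname{cl}A$. □

**Lemma 2.2.** *(a) If $K^\nu\to K$ and $K$ is solid, then every compact subset of $\operatorname{dom}K$ lies in $\operatorname{dom}K^\nu$ for large $\nu$, and $K^\nu\to K$ uniformly on it.*

*(b) If the $K^\nu$ are defined and uniformly bounded on a nonempty open set $O$, then $(K^\nu)$ is relatively compact and the domain of every cluster point contains $O$.*

*In particular, among lagrangians with domain $\mathbb R^n\times\mathbb R^m$, convergence in $\mathcal L$ is locally uniform convergence.*

**Proof.** (a) Fix $(x,y)\in\operatorname{dom}K$ and $\varepsilon>0$. Choose the vertices $x_i$ of a small simplex with $x$ in its interior, and vectors $q_i$, such that $F(x_i,q_i)-\langle q_i,y\rangle<K(x,y)+\varepsilon$. Take $(x_i^\nu,q_i^\nu)\to(x_i,q_i)$ with $F^\nu(x_i^\nu,q_i^\nu)\to F(x_i,q_i)$. Then $K_+^\nu(x_i^\nu,y')<K(x,y)+\varepsilon$ for $y'$ near $y$ and $\nu$ large.

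By convexity the same bound holds for $K_+^\nu$ on a fixed neighborhood of $(x,y)$. Arguing with $F^{\nu*}$ gives $K_-^\nu>K(x,y)-\varepsilon$ on such a neighborhood. This proves (a).

(b) Apply Lemma 2.1 at every point of $O$. □

The *dual lagrangian* $K^*$ is the one with parent $(p,y)\mapsto F^*(p,-y)$. The map $K\mapsto K^*$ is a continuous involution of $\mathcal L$. The *epi/hypo-average* of finite lagrangians $H_1,\dots,H_\nu$ is
$$(p,q)\mapsto\inf_{\sum p_k=\nu p}\ \sup_{\sum q_k=\nu q}\ \frac1\nu\sum_kH_k(p_k,q_k).$$
The next lemma is a special case of the duality theory in [11, §37] and [8].

**Lemma 2.3.** *If $\operatorname{dom}K=A\times B$ is bounded, then $K^*$ is finite everywhere and*
$$K^*(p,q)=\sup_{x\in A}\inf_{y\in B}\{\langle p,x\rangle+\langle q,y\rangle-K(x,y)\}=\inf_{y\in B}\sup_{x\in A}\{\langle p,x\rangle+\langle q,y\rangle-K(x,y)\}. \tag{4}$$
*If $K_1,\dots,K_\nu$ have bounded domains with a common point, then the dual of their average is the epi/hypo-average of their duals.*

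**Proof.** The extreme members of the class of $K^*$ are $\sup_x\{\langle p,x\rangle-F(x,-q)\}$ and $\inf_y\{\langle q,y\rangle+F^*(p,y)\}$. For $x\in A$, the number $F(x,-q)=\sup_{y\in B}\{K(x,y)-\langle q,y\rangle\}$ is finite. So the first expression is finite, and its supremum may be taken over $A$. The second is treated symmetrically. Being finite everywhere, the two agree.

For the last assertion, put $f_k(p,y)=\sup_{x\in A_k}\{\langle p,x\rangle-K_k(x,y)\}$ for $y\in B_k$. The formula for the conjugate of a sum [11, Theorem 16.4] gives
$$\sup_{\sum q_k=\nu q}\sum_kK_k^*(p_k,q_k)=\inf_{y\in\cap B_k}\Big\{\nu\langle q,y\rangle+\sum_kf_k(p_k,y)\Big\}.$$
Now take the infimum over the $p_k$ and apply the same formula for each fixed $y$. □

Our last tool says that, modulo biaffine functions, the size of a lagrangian is controlled by a *linear* functional. A *cell* is a product $Q=\Delta\times\Delta'$ of full-dimensional closed simplices, with vertices $x_i$ and $y_j$. Let $\pi_QK$ be the biaffine function that agrees with $K$ at all points $(x_i,y_j)$.

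**Lemma 2.4.** *There is a linear combination $c_Q(K)$ of finitely many values of $K$ on $Q$, vanishing on biaffine functions, such that $\sup_Q|K-\pi_QK|\le c_Q(K)$ for every convex-concave $K$ on $Q$.*

**Proof.** Let $P$ and $P'$ denote affine interpolation at the vertices, in $x$ and in $y$ respectively. Put $e=PK-K\ge0$ and $e'=K-P'K\ge0$. Then
$$K-\pi_QK=Pe'-e=e'-P'e,\qquad\text{so}\qquad -P'e\le K-\pi_QK\le Pe'.$$
The function $e$ is concave in $x$, and $e'$ is concave in $y$. A nonnegative concave function on a $d$-simplex is at most $d+1$ times its value at the barycenter. With barycenters $\bar x$ and $\bar y$, we may therefore take
$$c_Q(K)=(n+1)\sum_je(\bar x,y_j)+(m+1)\sum_ie'(x_i,\bar y).\qquad□$$

## 3 Probabilistic Setting

Let $(\Xi,\mathcal S,P)$ be a complete probability space. A *random lagrangian* is a measurable map $L:\Xi\to\mathcal L$, that is, one whose parent is a random lsc function. We write $\operatorname{dom}L(\xi)=A(\xi)\times B(\xi)$.

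The sample $\xi^1,\xi^2,\dots$ is stationary and ergodic with marginal $P$. As in the introduction, we assume that almost surely any finitely many sampled domains have a common point. The average $L^\nu$ is defined on their intersection.

The parent of $L^\nu$ is the closure of the epi-average, in $q$, of the sampled parents. Also, $L_-(\xi,\cdot,y)$ and $-L_+(\xi,x,\cdot)$ are conjugates of sections of $F^*$ and $F$. So all of these are random lsc functions [12, Chapter 14]. Convergence in law in $\mathcal L$ is written $\Rightarrow$.

The *limiting feasible sets* are the closed convex sets
$$C=\{x: x\in\operatorname{cl}A(\xi)\text{ a.s.}\},\qquad D=\{y: y\in\operatorname{cl}B(\xi)\text{ a.s.}\}.$$
Ergodicity, applied to a countable base of balls, shows that $C=\bigcap_k\operatorname{cl}A(\xi^k)$ and $D=\bigcap_k\operatorname{cl}B(\xi^k)$ almost surely.

We say that $L$ satisfies condition $(I)$ if

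(i) $C$ and $D$ are nonempty;

(ii) for every $r$ there is an integrable $\kappa_r$ such that $|L(\xi,z)|\le\kappa_r(\xi)$ for all $z\in\operatorname{dom}L(\xi)$ with $|z|\le r$.

Under $(I)$, formula (3) shows that the expectations of $L_-$ and $L_+$ are finite and convex-concave on $C\times D$, and bounded on its bounded subsets. Their restrictions to $\operatorname{ri}C\times\operatorname{ri}D$ are lagrangians $E_-L\le E_+L$. We call them the *lower* and *upper expectations* of $L$.

For lagrangians $\Lambda_0\le\Lambda_1$ with a common domain, $[\Lambda_0,\Lambda_1]$ denotes the set of lagrangians with that domain which lie between them.

## 4 Ergodic Theorems without Coercivity

**Theorem 4.1.** *Under $(I)$, almost surely $(L^\nu)$ is relatively compact and all its cluster points lie in $[E_-L,E_+L]$.*

*Suppose in addition that $\operatorname{ri}C\subset A(\xi)$ a.s., or that $\operatorname{ri}D\subset B(\xi)$ a.s. Then $E_-L=E_+L$, and $L^\nu$ converges almost surely to this lagrangian. The additional hypothesis holds if $C$ or $D$ has an interior point, or if $A(\xi)$ or $B(\xi)$ is deterministic.*

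**Proof.** Apply (3) with a point $(a,b)$ common to the sampled domains. For $y\in D$ and all $x$, it gives
$$L_-^\nu(x,y)=\frac1\nu\sum_kL_-(\xi^k,x,y).$$
The corresponding identity for $L_+^\nu$ holds for $x\in C$ and all $y$. The averages of each $\kappa_r$ are almost surely bounded, so Lemma 2.1 applies at every point of $C\times D$. Hence $(L^\nu)$ is relatively compact, and $C\times D\subset\operatorname{cl}\operatorname{dom}\Lambda$ for every cluster point $\Lambda$.

We now use the scalarization of [7]. Fix $y$ in a countable dense subset of $\operatorname{ri}D$. Apply Birkhoff's theorem to $\inf_{x\in O}L_-(\xi,x,y)$ for each rational ball $O$. Shrinking the balls and using lower semicontinuity and monotone convergence, we get almost surely
$$\liminf_\nu L_-^\nu(x^\nu,y)\ge E\{L_-(\xi,x,y)\}\qquad\text{whenever }x^\nu\to x.$$
By (2), the parent $F$ of $\Lambda$ therefore satisfies $F(x,q)\ge E\{L_-(\xi,x,y)\}+\langle q,y\rangle$ for all $x$ and $q$. The right side is $+\infty$ for $x\notin C$.

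The symmetric argument applies to $F^*$. It follows that $\operatorname{dom}\Lambda=\operatorname{ri}C\times\operatorname{ri}D$, and that each of the inequalities $E_-L\le\Lambda\le E_+L$ holds on a dense set. By continuity they hold on the whole domain.

Finally, $L_-(\xi,x,y)=L_+(\xi,x,y)$ whenever $x\in A(\xi)$ or $y\in B(\xi)$. This gives the second assertion. □

*A caution.* One might hope to obtain convergence in all cases by applying [7] in $x$ for fixed $y$, and then exchanging the roles. That argument needs a single function that is lsc in $x$ and usc in $y$, and a closed class need not contain one. In (1) we have $L_-(\xi,0,0)=0$ and $L_+(\xi,0,0)=1$.

We now drop $(I)$. Call a cell $Q$ *tame* if $Q\subset\operatorname{dom}L(\xi)$ a.s. and $E\,c_Q(L)<\infty$. Since $c_Q$ is linear and nonnegative on lagrangians, Birkhoff's theorem gives the following.

$(*)$ If $Q$ is not tame, then almost surely either $Q\not\subset\operatorname{dom}L^\nu$ for all large $\nu$, or $c_Q(L^\nu)\to\infty$.

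**Theorem 4.2.** *(a) Let $Q$ be tame, let $b=\pi_QL$, and let $b^\nu$ be the sample average of $b$. Then $L^\nu-b^\nu$ converges almost surely to a deterministic solid lagrangian.*

*(b) If no cell is tame, then almost surely no sequence $L^\nu-b_\nu$ with $b_\nu$ biaffine has a solid cluster point.*

**Proof.** Work on the event where $(*)$ holds for all rational cells. By Lemma 2.2(a), every rational cell in the domain of a solid cluster point of $L^\nu-b_\nu$ is tame. This proves (b).

For (a), put $M=L-b$. Let $U$ be the set of points having a neighborhood on which $M$ is a.s. defined and bounded by an integrable random variable. This set is open and deterministic. By Lemma 2.4 it contains $\operatorname{int}Q$.

Almost surely the averages $M^\nu$ are locally uniformly bounded on $U$, and they converge to $EM$ on a countable dense subset of $U$. By Lemma 2.2, they are relatively compact, and every cluster point $K$ has $\operatorname{dom}K\supset U$ and agrees with $EM$ on that subset. It remains to show that $\operatorname{dom}K=U$.

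Let $Q'\subset\operatorname{dom}K$ be a rational cell whose interior meets $U$. It is tame, so $M-\pi_{Q'}M$ is integrably bounded on $Q'$. Hence the biaffine function $\pi_{Q'}M$ is integrably bounded on a nonempty open set. Since biaffine functions form a finite-dimensional space, it is integrably bounded on $Q'$. Thus $\operatorname{int}Q'\subset U$.

So $U$ is both open and closed in the connected set $\operatorname{dom}K$, and the two sets are equal. □

**Corollary 4.3.** *Suppose that at each point of some nonempty open set, $L$ is a.s. defined and integrable. Then $L^\nu$ converges almost surely to a deterministic solid lagrangian. For iid sampling, this hypothesis is also necessary for almost sure convergence to a solid limit.*

**Proof.** A cell $Q$ in the open set is tame, and $\pi_QL$ is integrable. So Theorem 4.2(a) applies and $b^\nu$ converges.

Conversely, some rational cell lies in the domain of the limit with positive probability. By $(*)$ it lies in $\operatorname{dom}L(\xi)$ a.s. At each of its points the averages converge with positive probability, and for iid variables this forces integrability. □

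## 5 Limit Laws

From now on the sample is iid, unless stated otherwise. A random vector $Z$ is *strictly 1-stable* if the average of any finite number of independent copies of $Z$ has the law of $Z$. Constants and Cauchy vectors are examples.

**Theorem 5.1.** *Let $L$ be any random lagrangian. Suppose $L^\nu\Rightarrow\Lambda$, and $\Lambda$ is solid with positive probability. Then $\Lambda$ has the law of $K+Z$, where $K$ is a deterministic solid lagrangian and $Z$ is a strictly 1-stable biaffine function. Every law of this form occurs.*

**Proof.** For some rational cell $Q$ and some $r$, the limit belongs with positive probability to the set
$$\{K: Q\subset\operatorname{dom}K,\ \textstyle\sup_Q|K|<r\}.$$
This set is open by Lemma 2.2(a). So $L^\nu$ belongs to it with probability at least some $\eta>0$ for all large $\nu$. By $(*)$, $Q$ is tame. With $b=\pi_QL$, Theorem 4.2 gives $L^\nu-b^\nu\to K$ almost surely.

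We claim that $(b^\nu)$ is tight. Let $X$ be the value of $b$ at a vertex of $Q$, and let $S_\nu$ be the corresponding sample sum. Then $P(|S_\nu|\le r\nu)\ge\eta$ for large $\nu$. Write $\mathcal Q(X,\lambda)=\sup_aP(a\le X\le a+\lambda)$. The Kolmogorov–Rogozin inequality [9, Chapter III] states that
$$\mathcal Q(S_\nu,\lambda)\le c\,[\nu(1-\mathcal Q(X,\lambda))]^{-1/2}.$$
Taking $\lambda=2r\nu$, we find an interval of length $2r\nu$ that $X$ misses with probability $O(1/\nu)$. For large $\nu$ this interval contains a median of $X$. Hence $P(|X|>t)\le c'/t$ for all $t>0$.

Truncate the summands at $T\nu$. This changes $S_\nu/\nu$ with probability at most $c'/T$, and the truncated average has variance at most $2c'T$. So for every $\varepsilon<\eta$ there are constants $R$ and $a_\nu$ with $P(|S_\nu/\nu-a_\nu|>R)\le\varepsilon$. Since $\varepsilon<\eta$, we must have $|a_\nu|\le R+r$ for large $\nu$. The claim follows.

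If $b^\nu\Rightarrow Z$ along a subsequence, then $\Lambda$ has the law of $K+Z$. This determines the law of $Z$, so the whole sequence $b^\nu$ converges in law. As $b^{k\nu}$ is the average of $k$ independent copies of $b^\nu$, the limit $Z$ is strictly 1-stable.

Conversely, if $L=K+Z$, then every $L^\nu$ has the law of $L$. □

We turn to limits that are not solid. The next lemma lets one extra variable $u$ run through an increasing sequence of strongly convex functions while joint convexity is kept. Fix $\ell\ge1$ and put
$$\varepsilon_i=2^{-i},\qquad \gamma_i=\frac{16^{-i^2}}{8\ell^2},\qquad \alpha_i=\exp(-4^{-i}/\gamma_i)\qquad(i\ge1).$$
For $0<u<1$ let
$$w_1(u)=u^{\gamma_1},\qquad w_i(u)=u^{\gamma_i}-u^{\gamma_{i-1}}\quad(i\ge2).$$
These weights are positive and sum to one. Each of them tends to $0$ as $u\downarrow0$. The $\alpha_j$ decrease to $0$, and
$$\sum_iw_i(\alpha_j)\,|i-j|\ \le\ j\,\alpha_j^{\gamma_{j-1}}+4^{-j}\sum_{i\ge j}\gamma_i/\gamma_j\ \longrightarrow\ 0\qquad(j\to\infty). \tag{5}$$

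**Lemma 5.2.** *Let $A$ be relatively open and convex. Let $h_i:A\to\mathbb R$ satisfy $\sup|h_i|=O(i)$, and put $d_i=h_{i+1}-h_i$. Assume that for every $i$:*

*(i) $h_i-\varepsilon_i|\cdot|^2$ is convex;*

*(ii) $d_i\ge\varepsilon_i$;*

*(iii) $d_i$ is Lipschitz with constant $\ell2^i$.*

*Then $h(u,x)=\sum_iw_i(u)h_i(x)$ is convex on $(0,1)\times A$ and nonincreasing in $u$.*

**Proof.** Put $s_i(u)=u^{\gamma_i}$. Summation by parts gives $h=h_1+\sum_i(1-s_i)d_i$. The series converges locally uniformly, so $h$ is continuous and nonincreasing in $u$. It suffices to find, at each point $(u_0,x_0)$, an affine function that supports $h$ locally.

By (i), there is a vector $p$ such that
$$h(u_0,x)\ge h(u_0,x_0)+\langle p,x-x_0\rangle+\lambda|x-x_0|^2, \tag{6}$$
where
$$\lambda=\sum_iw_i(u_0)\varepsilon_i=\frac12\sum_is_i(u_0)\varepsilon_i.$$

Let $0<u<\min(1,2u_0)$, and put $\tau=|u-u_0|/u_0$ and $\rho=|x-x_0|$. By Taylor's formula,
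$$s_i(u_0)-s_i(u)\ge-s_i'(u_0)(u-u_0)+\gamma_is_i(u_0)\tau^2/16.$$
Also $|s_i'(u_0)(u-u_0)|=\gamma_is_i(u_0)\tau$. Using (ii) and (iii), we obtain
$$\begin{aligned}
(s_i(u_0)-s_i(u))\,d_i(x)+s_i'(u_0)(u-u_0)\,d_i(x_0)&\ge\gamma_is_i(u_0)\big(\varepsilon_i\tau^2/16-\ell2^i\tau\rho\big)\\
&\ge-4\ell^28^i\gamma_is_i(u_0)\rho^2\\
&\ge-\tfrac12s_i(u_0)\varepsilon_i\rho^2.
\end{aligned}$$
Sum over $i$ and add (6). The quadratic terms cancel, leaving
$$h(u,x)\ge h(u_0,x_0)+\langle p,x-x_0\rangle-(u-u_0)\sum_is_i'(u_0)d_i(x_0).\qquad□$$

Now let $C\subset\mathbb R^n$ and $D\subset\mathbb R^m$ be nonempty compact convex sets with empty interiors. After rigid motions, use coordinates $(u,x)\in\mathbb R\times\mathbb R^{n-1}$ and $(v,y)\in\mathbb R\times\mathbb R^{m-1}$ in which
$$\operatorname{ri}C=\{0\}\times A,\qquad\operatorname{ri}D=\{0\}\times B,\qquad0\in A,\quad0\in B.$$
We identify lagrangians on $\operatorname{ri}C\times\operatorname{ri}D$ with functions on $A\times B$.

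**Theorem 5.3.** *Let $\Lambda_0\le\Lambda_1$ be bounded lagrangians on $\operatorname{ri}C\times\operatorname{ri}D$. There is a bounded lagrangian $K$ on $((0,1)\times A)\times((0,1)\times B)$ with the following property.*

*For every probability measure $\mu$ on $[\Lambda_0,\Lambda_1]$ there is a random variable $\alpha\in(0,1)$ such that the restriction $L$ of $K$ to $\{u<\alpha,\ v<\alpha\}$ has limiting feasible sets $C$ and $D$, and satisfies*
$$E_-L=\Lambda_0,\qquad E_+L=\Lambda_1,\qquad L^\nu\Rightarrow\mu.$$

**Proof.** *Step 1: the function $K$.* Choose $M$ with $|\Lambda_0|,|\Lambda_1|\le M$. Choose a sequence $k_1,k_2,\dots$ in $[\Lambda_0,\Lambda_1]$ every tail of which is dense in that set. Put
$$N_{ij}=\begin{cases}\Lambda_1&i>j,\\ k_i&i=j,\\ \Lambda_0&i<j.\end{cases}$$
This array is nondecreasing in $i$ and nonincreasing in $j$. With $R=4M+2+\sup_A|x|^2+\sup_B|y|^2$, define
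$$K_{ij}(x,y)=N_{ij}\big((1-\varepsilon_i)x,(1-\varepsilon_j)y\big)+\varepsilon_i(|x|^2-R)-\varepsilon_j(|y|^2-R),$$
$$K(u,x;v,y)=\sum_{i,j}w_i(u)w_j(v)K_{ij}(x,y).$$

We check that Lemma 5.2 applies to $h_i=K_{ij}(\cdot,y)$, with $\ell$ independent of $j$ and $y$. Condition (i) is clear.

For (ii), note that $(1-\varepsilon_i)x$ is a convex combination of $(1-\varepsilon_{i+1})x$ and $0$, with weight at most $\varepsilon_i$ on $0$. Since $N_{i+1,j}\ge N_{ij}$, convexity gives
$$K_{i+1,j}-K_{ij}\ge-2M\varepsilon_i+\tfrac12\varepsilon_i(R-|x|^2)\ge\varepsilon_i.$$

For (iii), let $A$ contain a relative ball of radius $r_0$ about $0$. A convex function on $A$ that is bounded by $M$ is Lipschitz on $(1-\varepsilon)A$ with constant $2M/(\varepsilon r_0)$. So (iii) holds for a large enough $\ell$.

The same checks apply to $-K_{ij}(x,\cdot)$ as a sequence in $j$, and we fix an $\ell$ that works for both. Hence $K$ is bounded, convex in $(u,x)$ and concave in $(v,y)$. It is nonincreasing in $u$ and nondecreasing in $v$.

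*Step 2: the two expectations.* As $v\downarrow0$, the weights $w_j(v)$ move off to $j=\infty$. Therefore
$$K(u,x;v,y)\to\sum_iw_i(u)\big[\Lambda_0((1-\varepsilon_i)x,y)+\varepsilon_i(|x|^2-R)\big].$$
This tends to $\Lambda_0(x,y)$ as $u\downarrow0$. The other order of limits gives $\Lambda_1(x,y)$.

Let $\alpha$ be any random variable in $(0,1)$ with essential infimum $0$. Then $L$ has limiting feasible sets $C$ and $D$, and (3) gives $E_-L=\Lambda_0$ and $E_+L=\Lambda_1$.

*Step 3: the restriction at level $\alpha_j$.* Let $K^{(j)}$ be the restriction of $K$ to $\{u,v<\alpha_j\}$. We claim that
$$(K^{(j)})^*-k_j^*\to0\quad\text{locally uniformly as }j\to\infty. \tag{7}$$
We use (4), with the dual variables in a bounded set. Dropping the linear terms in $u$ and $v$ costs $O(\alpha_j)$. By monotonicity we may then set $u=v=\alpha_j$, since near that point $K$ is continuous in $(u,v)$ uniformly in $(x,y)$.

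By (5), $K(\alpha_j,\cdot;\alpha_j,\cdot)-K_{jj}\to0$ uniformly. Up to $O(\varepsilon_j)$, the dual of $K_{jj}$ is the dual of $k_j$ restricted to $(1-\varepsilon_j)A\times(1-\varepsilon_j)B$.

Finally, if a convex function on $A$ is bounded by $M'$, its infima over $A$ and over $(1-\varepsilon)A$ differ by at most $2M'\varepsilon$. Apply this fact and its concave counterpart to the two forms of (4). They show that the last restriction changes the dual by $O(\varepsilon_j)$. This proves (7).

*Step 4: the law of $\alpha$.* Let $\xi$ take values in $\{1,2,\dots\}$, with $P(\xi\ge i)=1/i$. Put $I_\nu=\max_{k\le\nu}\xi^k$. Then $I_\nu\to\infty$ almost surely, and
$$p_{\nu i}:=P(I_\nu=i)=\Big(1-\frac1{i+1}\Big)^\nu-\Big(1-\frac1i\Big)^\nu\le\frac c\nu,$$
with $c$ independent of $i$ and $\nu$. Thus $\sum_ip_{\nu i}^2\le c/\nu$.

On a separate probability space, let $G_1,G_2,\dots$ be independent with law $\mu$. For bounded continuous $\phi$, Hoeffding's inequality and the Borel–Cantelli lemma give
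$$\sum_ip_{\nu i}\phi(G_i)\to\int\phi\,d\mu\quad\text{almost surely.}$$
Using a countable convergence-determining family of functions $\phi$, we fix one realization of $(G_i)$ for which $G_{I_\nu}\Rightarrow\mu$.

By the density of the tails of $(k_j)$ and Lemma 2.2, there are indices $j_1<j_2<\cdots$ with $k_{j_i}^*-G_i^*\to0$ locally uniformly. Set $\alpha=\alpha_{j_\xi}$. Then $L^\nu=K^{(j)}$ with $j=j_{I_\nu}$. By (7),
$$(L^\nu)^*-G_{I_\nu}^*\to0\quad\text{locally uniformly, almost surely.}$$
Hence $(L^\nu)^*$ converges in law to the image of $\mu$ under duality. Since duality is a homeomorphism, $L^\nu\Rightarrow\mu$. □

We can now answer the question of the introduction under condition $(I)$.

**Corollary 5.4.** *Let $C$ and $D$ be any nonempty compact convex sets. Consider the limit laws of $L^\nu$, as $L$ ranges over the random lagrangians that satisfy $(I)$ and have limiting feasible sets $C$ and $D$.*

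*(a) If $C$ or $D$ has an interior point, these laws are exactly the point masses at bounded lagrangians on $\operatorname{ri}C\times\operatorname{ri}D$.*

*(b) Otherwise, they are exactly the laws carried by a uniformly bounded family of lagrangians on $\operatorname{ri}C\times\operatorname{ri}D$. In this case the almost sure set of cluster points of $L^\nu$ can be any interval $[\Lambda_0,\Lambda_1]$ with bounded endpoints.*

**Proof.** Part (a) follows from Theorem 4.1, with a deterministic $L$ for the converse.

For (b), suppose $L^\nu\Rightarrow\mu$, and let $\mathcal O$ be open with $\mu(\mathcal O)>0$. Then $L^\nu\in\mathcal O$ infinitely often with positive probability. By the Hewitt–Savage zero-one law, this probability is one. So almost surely every point of $\operatorname{supp}\mu$ is a cluster point, and Theorem 4.1 gives $\operatorname{supp}\mu\subset[E_-L,E_+L]$.

The converse is Theorem 5.3. For the last assertion, take $\mu$ with full support in $[\Lambda_0,\Lambda_1]$. □

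Without $(I)$, one flat side is enough for universality, up to additive constants. Such constants do not affect saddle points.

**Proposition 5.5.** *Let $C$ and $D$ be nonempty compact convex sets, with $\operatorname{int}C=\emptyset$. Let $\mu$ be carried by the lagrangians on $\operatorname{ri}C\times\operatorname{ri}D$ that are bounded by $M$. Then there are a random lagrangian with $B(\xi)=\operatorname{ri}D$, and real random variables $t_\nu$, such that $L^\nu-t_\nu\Rightarrow\mu$.*

**Proof.** Repeat the construction with $\Lambda_0=-M$, $\Lambda_1=M$ and no variable $v$. This time put
$$K_i(x,y)=k_i((1-\varepsilon_i)x,y)+2Mi+\varepsilon_i(|x|^2-R),\qquad K(u,x;y)=\sum_iw_i(u)K_i(x,y).$$
The term $2Mi$ ensures condition (ii) of Lemma 5.2, so $K$ is convex-concave and nonincreasing in $u$. By (5), $K(\alpha_j,\cdot;\cdot)-K_j\to0$ uniformly. Steps 3 and 4 now apply to $K^{(j)}-2Mj$. We take $t_\nu=2Mj_{I_\nu}$. □

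We do not classify the uncentered limit laws when $(I)$ fails and the limit is not solid.

The function $K$ of Theorem 5.3 is discontinuous at $u=v=0$ when $\Lambda_0\neq\Lambda_1$. No such discontinuity is present in the dual setting, which is the *average problem* of [5].

**Theorem 5.6.** *Let $L$ satisfy $(I)$ and have bounded domains. Put $H=L^*$, and let $H^{[\nu]}$ be the epi/hypo-average of $H(\xi^1),\dots,H(\xi^\nu)$.*

*(a) Suppose that, for some $\varepsilon>0$, either $H(\xi,p,0)-\varepsilon|p|$ is a.s. bounded below in $p$, or $H(\xi,0,q)+\varepsilon|q|$ is a.s. bounded above in $q$. Then, under ergodic sampling, $H^{[\nu]}$ converges almost surely and locally uniformly to a deterministic limit.*

*(b) For the random lagrangian of Theorem 5.3, the functions $H(\xi)$ are finite, have a common Lipschitz constant, and are uniformly bounded at the origin. Nevertheless $H^{[\nu]}$ converges in law, for the locally uniform topology, to $\Lambda^*$, where $\Lambda$ has the prescribed law $\mu$.*

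**Proof.** By Lemma 2.3, $H^{[\nu]}=(L^\nu)^*$. By (4), $H(\xi,\cdot,0)$ differs from the support function of $A(\xi)$ by a bounded function. So the first hypothesis in (a) puts a ball of radius $\varepsilon$ in $C$. In the same way, the second puts one in $D$. Now apply Theorem 4.1 and Lemma 2.2.

Part (b) follows from (4), Theorem 5.3 and Lemma 2.2. □

*Remark.* The stable laws of Theorem 5.1 also arise in the average problem with bounded data. Let $H(\xi,p,q)=\xi pq$, with $\xi$ uniform on $[-1,1]$. A direct computation gives $H^{[\nu]}=pq\,/\,(\nu^{-1}\sum_k1/\xi^k)$. The denominator has a Cauchy limit law [6, Chapter XVII].

## 6 Application to Stochastic Programming

We first return to the model of the introduction, where only the primal constraints are sampled. Assume the following.

$A_1$: $f_0$ is a proper convex random lsc function. The sets $A(\xi)=\operatorname{ri}\operatorname{dom}f_0(\xi,\cdot)$ of any finite sample a.s. have a common point, and $C\ne\emptyset$.

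$A_2$: $g(\xi,\cdot):\mathbb R^n\to\mathbb R^m$ has convex components and is measurable in $\xi$. For every $r$, both $|f_0|$ and $|g|$ are integrably bounded on $\{x\in A(\xi):|x|\le r\}$.

$A_3$: $\theta$ is proper, lsc, convex and nondecreasing in each coordinate, and $\theta^*$ is bounded on bounded subsets of its domain.

Assumption $A_3$ covers the usual linear and quadratic penalties. It also covers the indicator of $\mathbb R^m_-$, which gives the ordinary lagrangian.

**Theorem 6.1.** *Under $A_1$–$A_3$ and ergodic sampling, $L^\nu$ converges almost surely to the lagrangian*
$$Ef_0(x)+\langle Eg(x),y\rangle-\theta^*(y)\quad\text{on }\operatorname{ri}C\times\operatorname{ri}\operatorname{dom}\theta^*.$$
*Every cluster point of sampled saddle points is a saddle point of this limit.*

**Proof.** Condition $(I)$ holds, and $B(\xi)=\operatorname{ri}\operatorname{dom}\theta^*\subset\mathbb R^m_+$ is deterministic. For $y\in B(\xi)$, the function $f_0(\xi,\cdot)+\langle g(\xi,\cdot),y\rangle-\theta^*(y)$ is lsc, so it equals $L_-(\xi,\cdot,y)$. Apply Theorem 4.1. □

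No level-boundedness and no interior point of $C$ is needed here. The situation changes when the sample also cuts down the set over which the maximum is taken, as in a robust problem whose uncertainty set is learned from the same data.

**Theorem 6.2.** *Let $n,m\ge2$. There is a bounded convex-concave function $K$ on*
$$\big((0,1)\times(-1,1)^{n-1}\big)\times\big((0,1)\times(-1,1)^{m-1}\big)$$
*with the following property. Let $(X,Y)$ be any random vector in $[-1,1]^{n-1}\times[-1,1]^{m-1}$. Then there are iid bounds $\alpha^1,\alpha^2,\dots$ such that every measurable choice of saddle points of the closed class of*
$$K(u,x;v,y)\quad\text{subject to}\quad u<\alpha^k,\ v<\alpha^k\quad(k=1,\dots,\nu)$$
*converges in law to $(0,X;0,Y)$.*

**Proof.** Apply Theorem 5.3 with $\Lambda_0=-4m$ and $\Lambda_1=4n$, and let $\mu$ be the law of $|x-X|^2-|y-Y|^2$. This lagrangian has the unique saddle point $(0,X;0,Y)$.

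The sampled problems have saddle points because their domains are bounded [11, §37], and these points lie in a fixed compact set. So along any sequence of sampled lagrangians converging to a limit of the above form, all saddle points converge to the saddle point of the limit. The extended continuous mapping theorem completes the proof. □

## References

[1] S. Abdulfattah. *Loi des grands nombres épi/hypographique*. PhD thesis, Université Montpellier II, 1991.

[2] Z. Artstein and S. Hart. Law of large numbers for random sets and allocation processes. *Mathematics of Operations Research*, 6:485–492, 1981.

[3] H. Attouch, D. Azé and R. J-B Wets. Convergence of convex-concave saddle functions: applications to convex programming and mechanics. *Annales de l'Institut Henri Poincaré, Analyse Non Linéaire*, 5:537–572, 1988.

[4] H. Attouch and R. J-B Wets. A convergence theory for saddle functions. *Transactions of the American Mathematical Society*, 280:1–41, 1983.

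[5] A. Bagh and M. Casey. An ergodic theorem for random lagrangians with an application to stochastic programming. Preprint, 2003.

[6] W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II, second edition. Wiley, 1971.

[7] L. A. Korf and R. J-B Wets. Random lsc functions: an ergodic theorem. *Mathematics of Operations Research*, 26:421–445, 2001.

[8] L. McLinden. Dual operations on saddle functions. *Transactions of the American Mathematical Society*, 179:363–381, 1973.

[9] V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.

[10] N. Pischke. Strong laws, random monotone vector fields and gradient flows on metric spaces of nonpositive curvature. arXiv:2609.16439, 2026.

[11] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[12] R. T. Rockafellar and R. J-B Wets. *Variational Analysis*. Springer, 1998.

[13] A. Salim. A strong law of large numbers for random monotone operators. *Set-Valued and Variational Analysis*, 31, 2023.

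[14] T. Tsuchiya, B. F. Lourenço, M. Muramatsu and T. Okuno. A limiting analysis on regularization of singular SDP and its implication to infeasible interior-point algorithms. *Mathematical Programming*, 200:531–568, 2023.
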